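# Speedup Below Two for Implicit-Deadline Sporadic DAG Task Systems on Multiprocessors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every feasible sporadic DAG task system is schedulable by global EDF on $M$ processors of speed $2-1/M$, and no reordering of subtasks improves this bound for global EDF. We show that 2 is not the limit for online scheduling when deadlines are implicit, the graphs are known in advance, and preemption and migration are free. There is an absolute, though very small, constant $c>0$ such that every feasible system has a deterministic online scheduler at speed $2-c$. Its preprocessing takes polynomial time unless tasks of very large utilization occupy a quarter of the platform.

The scheduler staggers the parallel phases of different jobs, which also yields two asymptotic tests. First, when every task is small relative to the platform, a polynomial-time test accepts at speed $1+\varepsilon$ every system accepted by any test that sums per-task weights. Second, when no octave of periods carries more than a small share of the platform, utilization $(1-\varepsilon)M$ is schedulable at unit speed, even if critical paths fill a $1-\varepsilon$ fraction of their periods.

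## 1 Introduction

Recurrent parallel programs are commonly modeled as sporadic directed acyclic graph (DAG) tasks. Dong and Liu [1] drew attention to an oddity of this model. Internal parallelism ought to make a task easier to schedule, yet the tests for DAG tasks give away more capacity than those for sequential tasks. With implicit deadlines, sequential tasks lose nothing under a fluid scheduler [2]. For DAG tasks, the standard guarantee needs processors almost twice as fast as those of an optimal scheduler. Dong and Liu attributed the loss to schedulers that pay too little attention to the graph, and proposed the Lazy-Cpath policy for ordering subtasks under global EDF (GEDF).

We ask how much of the loss a scheduler that reads the graph can recover. Ordering the subtasks within each DAG is not enough (Example 2). Much of the loss arises between jobs. If all jobs become wide together and then narrow together, the platform alternates between congestion and idleness. The same jobs, slightly offset from one another, may produce an almost constant load (Example 1).

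Offsets are hard to exploit for hard real-time tasks. Releases are adversarial, periods may differ by any factor, and delaying one job destroys its alignment with the others. We therefore divide the tasks into *layers*, each with its own clock. Jobs are staggered within a layer, and a layer is only ever paused as a whole, so its alignment survives. A second-moment argument shows that pauses are rare in every job's window.

**Overview of related work.** The speedup bound $2-1/M$ for GEDF is due to Phillips et al. [3] for sequential jobs, and to Bonifaci et al. [4] and Li et al. [5] for DAG tasks. Improvements for sequential jobs [6, 7] do not handle precedence constraints. Federated scheduling has capacity augmentation bound 2, and no scheduler has a capacity bound below $2-1/M$ [8]. Semi-federated scheduling [9] removes rounding losses, and long-path analyses [10, 11] reduce the number of processors dedicated to one DAG. Under a hypothesis on $k$-partite graphs, it is NP-hard to approximate the preemptive makespan of one DAG within any constant below 2 [12]. To our knowledge, no constant speedup below 2 was known for our model, even with unlimited computation.

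Several of our ingredients are classical:

- Random delays and their derandomization come from packet routing and shop scheduling [13, 14].
- The greedy selection rule comes from online vector balancing [15].
- Time-indexed precedence programs are standard [16], as is spreading a subtask between its earliest and latest start times [17].
- Our task weights are analogous to effective bandwidths [18].

What is new is the layered online rounding, whose error does not depend on the graph sizes or the period ratio, and its consequences below.

**Our contributions.** We consider implicit-deadline systems with known graphs and free preemption and migration. All our schedulers are deterministic and online. The main result is the following.

> **Speedup below two (Theorem 4).** There are absolute constants $c,\delta>0$ such that every system feasible on $M$ unit-speed processors is schedulable on $M$ processors of speed $2-c$. Preprocessing takes polynomial time if the tasks of utilization above $\delta M$ have total utilization below $M/4$, and exponential time otherwise.

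Under the hypothesis of [12], the exception for large tasks cannot be removed unless P = NP. The proof rests on one general test (Theorem 1) and two consequences of it.

- **An asymptotically optimal additive test (Theorem 3).** We define an *effective utilization* $\mu_i$ for each DAG task. Any test of the form $\sum_i w(\tau_i)\le M$ that is valid for all $M$ must charge at least $\mu_i$. Conversely, $\sum_i\mu_i\le M$ suffices at speed $1+\varepsilon$, for arbitrary periods, provided each task has utilization at most $(\varepsilon/30)^7M$. Federated core counts can exceed $\mu_i$ by an unbounded factor.
- **Almost full utilization (Theorem 2).** Suppose that critical paths are at most $1-\varepsilon$ times their periods and that every octave of periods has utilization at most $10^{-5}\varepsilon^5M/2$. Then total utilization $(1-\varepsilon)M$ is schedulable at unit speed. For such critical paths, the test of [1] admits at most about $\varepsilon M$.

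These results are asymptotic. In particular, our $c$ is so small that it improves on $2-1/M$ only for astronomically large $M$. Its significance is that 2 is not the optimal constant.

## 2 System Model

A system $\tau=\{\tau_1,\dots,\tau_n\}$ consists of independent tasks. Task $\tau_i$ has a period $p_i$ and a DAG whose subtasks $v$ have execution times $e_v>0$. It releases *dag-jobs* at arbitrary real times at least $p_i$ apart, each due $p_i$ after its release. Let $C_i$ be its total execution time and $L_i\le p_i$ its critical-path length. We write

$$u_i=C_i/p_i,\qquad \sigma_i=L_i/p_i,\qquad U_{sum}=\sum_i u_i,\qquad u_{max}=\max_i u_i .$$

A subtask that finishes early is padded with idle time.

A schedule assigns an execution rate to each ready subtask at each time. Its *load* is the sum of these rates. It has *speed* $s$ if no rate exceeds $s$, and *bandwidth* $m$ if the load never exceeds $m$. Thus $M$ processors of speed $s$ provide speed $s$ and bandwidth $sM$, and the bandwidths of disjoint subsystems add. Speed $s$ with bandwidth $sm$ is equivalent to speed 1 with bandwidth $m$ after dividing all execution times by $s$, or after multiplying all periods by $s$.

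A system is *feasible* on $M$ processors if every legal release sequence has a schedule of speed 1 and bandwidth $M$ that meets all deadlines. That schedule may depend on future releases. Feasibility implies $U_{sum}\le M$. We say *schedulable* when a deterministic scheduler meets all deadlines without knowing future releases.

Fractional rates can be removed at an arbitrarily small cost in speed. Run the scheduler for the system whose execution times and periods are multiplied by $1-\zeta$. On processors faster by a factor $1/(1-\zeta)$, this completes every real dag-job $\zeta p_i$ early. Delay that schedule by $\zeta\min_i p_i$, so that it is known slightly in advance. Our rates are piecewise constant, so McNaughton's wrap-around rule [19] realizes each short piece on actual processors.

**Definition 1 (Plan).** A *plan* for $\tau_i$ is a schedule of one dag-job released at time 0, with unrestricted bandwidth and, unless stated otherwise, speed 1. The *eager plan* runs every ready subtask at rate 1. A random plan with load $g$ has *mean load* $\bar g(t)=\mathbb E\,g(t)$.

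The following is a form of Graham's argument [20].

**Lemma 1.** *Replay a plan with load $g$, advancing at pace $\min\{s,\rho/g(x)\}$ at position $x$. The result has speed $s$ and load at most $\rho$, and it reaches position $x$ at time*

$$\int_0^x\max\{1/s,\ g(y)/\rho\}\,dy\ \le\ x/s+C_i/\rho .$$

*In particular, for $s>1$, task $\tau_i$ is schedulable with speed $s$ and bandwidth $su_i/(s-1)$.*

*Proof.* The replay multiplies all rates by the pace, which gives the speed and the load. For the inequality, bound the maximum by the sum. For the last claim, replay the eager plan with $\rho=su_i/(s-1)$. It ends by $L_i/s+(1-1/s)p_i\le p_i$. ∎

**Definition 2 (Effective utilization).** The *effective utilization* $\mu_i$ is the infimum of $\operatorname{ess\,sup}_t\bar g(t)$ over all random plans for $\tau_i$ that complete by $p_i$.

Clearly $\mu_i\ge u_i$, and Lemma 1 gives $\mu_i\le u_i/(1-\sigma_i)$ when $\sigma_i<1$.

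**Definition 3 (Period concentration).** For $S\subseteq\tau$, let

$$\Gamma(S)=\sup_{t>0}\ \frac1t\sum_{\tau_i\in S,\ p_i\le t}C_i .$$

Every task in $S$ has $u_i\le\Gamma(S)$. If every octave $(P,2P]$ of periods carries utilization at most $x$, then $\Gamma(S)\le 2x$.

**Example 1.** Fix an integer $K\ge2$ and period $K+1$. Graph A has $K$ stages in series. Each stage is one subtask of length $1-1/K$ followed by $K^2$ parallel subtasks of length $1/K$. Graph B is one subtask of length $K-1$ followed by $K^2$ parallel unit subtasks. Both graphs have $C=K^2+K-1$ and $L=K$.

Delaying the eager plan of A uniformly in $[0,1]$ shows that $\mu_A<K+1$. Yet on dedicated processors A needs at least $K^2/2$ of them. Graph B must execute $K^2$ units within an interval of length 2, so $\mu_B\ge K^2/2$. For many copies of A, federated scheduling therefore needs about $K/2$ times the total effective utilization. So does every test that sees only $(C,L,p)$, since it cannot tell A from B.

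**Example 2.** Let $\tau_1,\dots,\tau_{n-1}$ have periods $2^i$ and equal utilizations summing to $\alpha M$, where $\alpha<1$. Each consists of $M$ equal independent subtasks. Let $\tau_n$ be a single subtask with period $2^n$ and utilization $\sigma$. Release all tasks periodically from time 0, and break ties by index.

Under GEDF at speed $s\ge1$, the first $n-1$ tasks occupy the whole platform for an $\alpha/s$ fraction of $[0,2^n)$, whatever the subtask order. Hence $\tau_n$ misses its deadline if $\alpha+\sigma>s$. For $\alpha=1-1/M$ and $\sigma=1$, the system is feasible by running every subtask at a constant rate, so GEDF needs speed $2-1/M$. Note also that $\Gamma(\tau)\le 2M/(n-1)+1$.

## 3 Dag-Job Staggering: The Layered-Clock Policy

In this section the speed is 1 and the bandwidth is a real number $m>0$. Fix $\xi\in(0,1/2]$ and $\kappa\ge1$, and put $D_i=(1-\xi)p_i$.

### 3.1 The Layered-Clock Policy

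**Definition 4 (Menu).** A *menu* for $\tau_i$ is a random plan obtained by drawing one of finitely many plans with piecewise constant rates, and then adding an independent delay uniform in $[0,\xi p_i]$. Every outcome must complete by $D_i$ and have load at most $\kappa u_i$.

Let $A_i(x)$ be the expected work done by time $x$ before the delay is added. The mean load of the menu is

$$\bar g_i(x)=\frac{A_i(x)-A_i(x-\xi p_i)}{\xi p_i}.\tag{1}$$

Suppose that every task has a menu, and choose any set $S\subseteq\tau$ of *pooled* tasks. The *weight* of $\tau_i$ is $w_i=C_i/D_i$ if it is pooled, and $w_i=\sup_x\bar g_i(x)$ otherwise. In both cases $w_i\ge C_i/D_i\ge u_i$. Put

$$\Lambda=\kappa u_{max}+4\Gamma(S)/\xi,\qquad \Delta=16\sqrt{\kappa\Lambda m/\xi},$$

and assume that

$$\sum_{i=1}^n w_i+\kappa u_{max}+\Delta\le m.\tag{2}$$

**Layers.** Sort the tasks by nondecreasing period and cut the list into consecutive layers $1,2,\dots$. For layer $j$, let $W_j$ be its total weight, $R_j$ the sum of $\kappa u_i$ over its tasks, and $\hat D_j$ its largest $D_i$. Write $W_{<j}=\sum_{k<j}W_k$. Each layer takes as many tasks as possible subject to

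$$W_{<j}+R_j\le m-\Delta.\tag{3}$$

By (2), it can always take at least one.

**Clocks.** Each layer has a clock that either *runs* at rate 1 or is *paused*. The clock of layer $j$ runs exactly when the total load of the running layers below $j$ is at most $m-R_j$. Dag-jobs follow their plans in the time of their layer's clock, so a paused layer has load 0.

**Choice of plans.** Let a dag-job $J$ of $\tau_i$ be released when the clock of its layer $j$ reads $x_J$. Its *clock window* is $[x_J,x_J+D_i)$. It belongs to *batch* $b=\lfloor x_J/\hat D_j\rfloor$ of that layer. Let $\bar g_J$ be the mean load of its menu, translated to start at $x_J$. The scheduler picks an outcome of the menu whose translated load $g_J$ minimizes $\langle g_J,Z\rangle=\int g_JZ$, where

$$Z=\sum_{J'}(g_{J'}-\bar g_{J'})$$

and $J'$ ranges over the earlier dag-jobs of the same batch. Simultaneous releases are handled in any order.

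The menu's probabilities serve only to define $\bar g_J$, so the policy is deterministic. The inner product is piecewise quadratic in the delay, and only dag-jobs whose clock windows have not ended contribute to it. Lemma 5 below implies that there are at most $n$ of these. Each choice thus takes polynomially many arithmetic operations in $n$ and the menu sizes.

### 3.2 Properties of the Policy

Call a layer *regular* if, for each of its tasks $\tau_i$, its clock advances by at least $D_i$ in every real interval of length $p_i$. In a regular layer all deadlines are met, and the clock windows of any one task are disjoint.

Fix a regular layer and drop its index. For a dag-job $J$ of a pooled task $\tau_i$, let

$$f_J=\bar g_J-(C_i/D_i)\,\mathbf 1_{[x_J,x_J+D_i)} .$$

For a batch $b$, define

$$Z_b=\sum_{J\in b}(g_J-\bar g_J),\qquad E_b=\sum_{J\in b,\ J\text{ pooled}}f_J .$$

The function $Z_b$ is the error made by choosing actual plans. The function $E_b$ is the error made by charging pooled tasks only their average load.

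**Lemma 2.** *Every batch of a regular layer satisfies $\|Z_b+E_b\|_2^2\le 8\Lambda W\hat D$.*

*Proof.* Write $C_J$ and $p_J$ for the work and period of the task of $J$. Task $\tau_i$ has at most $\lceil\hat D/D_i\rceil\le2\hat D/D_i$ dag-jobs in the batch. Hence the total work of the batch is $Q\le2W\hat D$.

A minimum is at most a mean, so each choice satisfies $\langle g_J-\bar g_J,Z\rangle\le0$. It therefore increases $\|Z\|_2^2$ by at most $\|g_J-\bar g_J\|_2^2$. We have $|g_J-\bar g_J|\le\kappa u_{max}$ and $\int|g_J-\bar g_J|\le2C_J$. Thus

$$\|Z_b\|_2^2\le2\kappa u_{max}Q .$$

Now order the pooled dag-jobs of the batch by nondecreasing period. Then

$$\|E_b\|_2^2=\sum_J\Big\langle f_J,\ f_J+2\sum_{J'\text{ before }J}f_{J'}\Big\rangle .$$

Each $f_{J'}$ has integral zero. Its antiderivative vanishes outside its clock window and has absolute value at most $C_{J'}$. Since the windows of one task are disjoint, the antiderivative of the second factor is bounded in absolute value by

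$$2\sum_{\tau_i\in S,\ p_i\le p_J}C_i\le2\Gamma(S)\,p_J .$$

By (1), $\bar g_J$ has total variation at most $2C_J/(\xi p_J)$. As $1-\xi\ge\xi$, the total variation of $f_J$ is at most $4C_J/(\xi p_J)$. Integration by parts bounds the term of $J$ by $8\Gamma(S)C_J/\xi$. Hence $\|E_b\|_2^2\le8\Gamma(S)Q/\xi$, and

$$\|Z_b+E_b\|_2^2\le2\|Z_b\|_2^2+2\|E_b\|_2^2\le4\Lambda Q\le8\Lambda W\hat D.\qquad∎$$

**Lemma 3.** *Let $y(t)$ be the load of a regular layer at real time $t$. For every real interval $I$ with $|I|\ge\hat D$,*

$$\int_I\big((y(t)-W)^+\big)^2\,dt\le64\Lambda W|I| .$$

*Proof.* The integrand vanishes while the layer is paused. The clock readings during $I$ lie in an interval $I'$ of length $|I|$. It therefore suffices to bound $\int_{I'}((Y-W)^+)^2$, where $Y=\sum_Jg_J$ is the load in clock time.

The windows of each task are disjoint, and $\bar g_J\le w_i$ for unpooled tasks. Hence $Y-W\le\sum_b(Z_b+E_b)$. The term of batch $b$ is supported in $[b\hat D,(b+2)\hat D)$. So at most two terms are nonzero at any point, and at most $|I|/\hat D+3\le4|I|/\hat D$ terms meet $I'$. By Lemma 2, the integral is at most $2\cdot(4|I|/\hat D)\cdot8\Lambda W\hat D$. ∎

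**Lemma 4.** *The sum of $\sqrt{W_j}$ over all layers except the last is at most $2\sqrt{\kappa m}$.*

*Proof.* Let $G_j=m-\Delta-\kappa u_{max}-W_{<j}$. By (2), $G_{j+1}=G_j-W_j\ge0$. If layer $j$ is not the last, the next task did not fit in (3). Then $R_j>G_j$, and so $W_j\ge R_j/\kappa>G_j/\kappa$. Consequently

$$\sqrt{W_j}\le\sqrt\kappa\ \frac{G_j-G_{j+1}}{\sqrt{G_j}}\le2\sqrt\kappa\,\big(\sqrt{G_j}-\sqrt{G_{j+1}}\big).$$

The sum telescopes, and $G_1\le m$. ∎

## 4 Schedulability Analysis

### 4.1 Window-based Analysis

**Lemma 5.** *Under (2), every layer is regular.*

*Proof.* We use induction on the layers. The clock of layer $j$ depends only on lower layers, and layer 1 is never paused.

Let $\tau_i$ belong to layer $j$, and let $I$ be a real interval of length $p_i$. By the ordering of the tasks, $|I|\ge\hat D_k$ for all $k<j$. Let $y_k$ be the load of layer $k$. Whenever layer $j$ is paused, (3) gives

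$$\sum_{k<j}y_k>m-R_j\ge W_{<j}+\Delta ,$$

so the function $F=\sum_{k<j}(y_k-W_k)^+$ exceeds $\Delta$. The triangle inequality and Lemmas 3 and 4 give

$$\|F\|_{L^2(I)}\le\sum_{k<j}8\sqrt{\Lambda W_k|I|}\le16\sqrt{\kappa\Lambda m|I|}=\Delta\sqrt{\xi|I|}.$$

By Chebyshev's inequality, layer $j$ is paused for at most $\xi|I|$ time within $I$. Its clock therefore advances by at least $D_i$. ∎

**Theorem 1.** *If every task has a menu and (2) holds, then the layered-clock policy schedules $\tau$ with speed 1 and bandwidth $m$.*

*Proof.* All deadlines are met by Lemma 5. At any time, let $j$ be the highest running layer. The layers below it have total load at most $m-R_j$. Layer $j$ has at most one active dag-job per task, so its own load is at most $R_j$. ∎

With no pooled tasks, condition (2) reads

$$\sum_i w_i+\kappa u_{max}+16\kappa\sqrt{u_{max}m/\xi}\le m .$$

The overhead depends on neither the graph sizes nor the periods.

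### 4.2 A Utilization-based Schedulability Test

Pooling every task gives a test that uses only $(C_i,L_i,p_i)$.

**Theorem 2.** *Let $0<\varepsilon<1$. Suppose that $\sigma_i\le1-\varepsilon$ for all $i$, that $U_{sum}\le(1-\varepsilon)m$, and that $\Gamma(\tau)\le10^{-5}\varepsilon^5m$. Then $\tau$ is schedulable with speed 1 and bandwidth $m$, after polynomial-time preprocessing.*

*Proof.* Take $\xi=\varepsilon/3$, $\kappa=3/\varepsilon$ and $S=\tau$. Replay each eager plan by Lemma 1 with $s=1$ and $\rho=\kappa u_i$, and add the random delay. Every outcome completes by $(1-\varepsilon+2\varepsilon/3)p_i=D_i$, so this is a menu.

The weights sum to $U_{sum}/(1-\varepsilon/3)\le(1-2\varepsilon/3)m$. Since $u_{max}\le\Gamma(\tau)$, we have $\Lambda\le15\Gamma(\tau)/\varepsilon$. Therefore

$$\Delta\le16\sqrt{135\,\Gamma(\tau)m/\varepsilon^3}<0.6\,\varepsilon m,\qquad \kappa u_{max}<0.01\,\varepsilon m .$$

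Thus (2) holds, and Theorem 1 applies. ∎

Some condition like the one on $\Gamma$ is necessary, as copies of graph B in Example 1 show. Example 2, with $n$ and $M$ large, shows that GEDF cannot achieve Theorem 2 for $\varepsilon<1/2$ under any subtask order.

### 4.3 An Asymptotically Optimal Additive Test

**Definition 5 (Additive test).** An *additive test* assigns to each task a weight $w(\tau_i)$ that depends only on that task. For every $M$, the condition $\sum_iw(\tau_i)\le M$ must imply feasibility on $M$ processors. The weights need not be computable.

**Lemma 6.** *If $k$ copies of $\tau_i$ are feasible on $M$ processors, then $k\mu_i\le M$. Every additive test has $w(\tau_i)\ge\mu_i$.*

*Proof.* Release one dag-job of each copy at time 0, and take a schedule that meets the deadlines. The plan followed by a uniformly chosen copy has mean load at most $M/k$. For the second claim, take $M=\lceil k\,w(\tau_i)\rceil$ and let $k\to\infty$. ∎

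The next lemma turns effective utilization into a menu. Its proof is in the appendix.

**Lemma 7.** *Let $N\ge2$ be an integer. In time polynomial in $N$ and the size of $\tau_i$, one can compute a number $\lambda_i\le\mu_i$ and a finite distribution over piecewise constant plans with the following property. After an independent delay uniform in $[0,p_i/N]$ is added:*

1. *every outcome completes by $(1+3/N)p_i$;*
2. *every outcome has load at most $N^2u_i$;*
3. *the mean load is at most $(1+2/N)\lambda_i$.*

**Theorem 3.** *Let $0<\varepsilon\le1$, and compute the $\lambda_i$ with $N=\lceil12/\varepsilon\rceil$. If*

$$\sum_i\lambda_i\le m\qquad\text{and}\qquad u_{max}\le(\varepsilon/30)^7m,$$

*then $\tau$ is schedulable with speed $1+\varepsilon$ and bandwidth $(1+\varepsilon)m$. The test and the preprocessing take time polynomial in the input size and $1/\varepsilon$. The first condition holds whenever $\sum_i\mu_i\le m$, and hence whenever some additive test accepts $\tau$ on $m$ processors.*

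*Proof.* Put $s=1+4/N\le4/3$, and let $\tau'$ be $\tau$ with all periods multiplied by $s$. The random plans of Lemma 7 are menus for $\tau'$ with $\xi=1/(sN)$ and $\kappa=sN^2$. We apply Theorem 1 to $\tau'$ with $S=\emptyset$ and bandwidth $sm$.

The weights sum to at most $(1+2/N)m$. Since $N\le13/\varepsilon$, we have $u_{max}\le m/(200N^7)$. The two remaining terms of (2) therefore sum to

$$N^2u_{max}+16s^{3/2}\sqrt{N^5m\,u_{max}}\ \le\ 0.01\,\frac mN+1.75\,\frac mN\ <\ \frac{2m}N .$$

So (2) holds for bandwidth $sm=(1+4/N)m$.

Running the resulting scheduler $s$ times faster schedules $\tau$ with speed $s$ and bandwidth $s^2m\le(1+10/N)m\le(1+\varepsilon)m$. The last sentence of the theorem follows from $\lambda_i\le\mu_i$ and Lemma 6. ∎

**Relationship to the sequential case.** A task with $u_i\le1$ can run its subtasks one after another at rate $u_i$, so $\mu_i=u_i$. For sequential tasks, the condition $\sum_i\mu_i\le M$ is thus the exact condition $U_{sum}\le M$. For copies of a single DAG task, Lemma 6 shows that the condition is necessary. In that case Theorem 3 comes within speed $1+\varepsilon$ of feasibility itself, provided the task is small enough.

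## 5 A Speedup Bound Below Two

Throughout this section, $\tau$ is feasible on $M$ processors. At speed 2, Lemma 1 serves each task with bandwidth $2u_i$. We divide the tasks into three classes, and show that any class of substantial utilization can do strictly better.

For a subtask $v$ of $\tau_i$, let $a_v$ be its start time in the eager plan. Let $b_v$ be $p_i$ minus the length of the longest chain that starts with $v$. Then $a_v\le b_v$. In any unit-speed plan that meets the deadline, the point at offset $y$ within $v$ is executed between times $a_v+y$ and $b_v+y$. Fix $\beta=10^{-9}$.

**Definition 6 (Bursty task).** A subtask of $\tau_i$ is *tight* if $b_v-a_v\le\beta^2p_i$. The task is *bursty* if its eager plan executes at least $\beta C_i/2$ work of tight subtasks within some interval of length $2\beta^2p_i$.

Burstiness is decidable in polynomial time, since the work in a sliding interval is piecewise linear in the interval's position.

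**Lemma 8.** *Every set $S$ of bursty tasks has $\Gamma(S)\le6\beta M$.*

*Proof.* A bursty task must execute $\beta C_i/2$ work within an interval of length $3\beta^2p_i$, at a fixed offset from its release. Fix $t>0$. Release one dag-job of each task in $S$ with $p_i\le t$, timed so that these intervals all begin together. Feasibility gives $\sum\beta C_i/2\le3\beta^2tM$. ∎

**Lemma 9.** *There is an absolute constant $\gamma\in(0,1/2]$ such that every non-bursty task has a random plan of speed $2-\gamma$ that completes by $p_i$ and has mean load at most $(2-\gamma)u_i$.*

*Proof.* Drop the task index. Let $s\in[3/2,2]$ and $\ell=1-1/s$.

**Case 1: the subtasks that are not tight carry at least $\beta C/4$ work.** At speed $s$, the start times $a_v/s$ form a nonpreemptive plan that meets the deadline. So do the start times $p-(p-b_v)/s$. Precedence constraints are linear in the start times, so every convex combination of the two is also such a plan.

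Choose the coefficient of the combination uniformly in $[0,1]$. The start time of $v$ is then uniform on an interval of length $\ell p+(b_v-a_v)/s$. Hence the mean load is at most

$$\sum_v\frac{e_v}{\ell p+(b_v-a_v)/s}\ \le\ u\left(\frac{1-\beta/4}{\ell}+\frac{\beta/4}{\ell+\beta^2/s}\right).\tag{4}$$

**Case 2: they carry less than $\beta C/4$ work.** Since the task is not bursty, the eager plan executes less than $3\beta C/4$ work in every interval of length $2\beta^2p$. Let $A(x)$ be its work up to position $x$. Replay it so that position $x$ is reached at time

$$x/s+(\ell-\beta/2)\,p\,A(x)/C .$$

This replay has speed $s$ and ends by $(1-\beta/2)p$. Add a delay uniform in $[0,\beta p/2]$.

At any time, the mean load equals $q/(\beta p/2)$, where $q$ is the work of the undelayed replay in some interval of length $\beta p/2$. Suppose that the position advances by $z$ during this interval. Then

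$$z/s+(\ell-\beta/2)\,p\,q/C\le\beta p/2 .$$

If $z\le2\beta^2p$, then $q<3\beta C/4$. Otherwise the inequality bounds $q$. In either event the mean load is at most

$$u\cdot\max\left\{\frac32,\ \frac{1-4\beta/s}{\ell-\beta/2}\right\}.\tag{5}$$

The coefficients of $u$ in (4) and (5) do not depend on the task and are continuous in $s$. At $s=2$ they equal

$$2-\frac{\beta^3}{2(1+\beta^2)}\qquad\text{and}\qquad\frac{2(1-2\beta)}{1-\beta},$$

both strictly below 2. So for a sufficiently small absolute $\gamma>0$, both are at most $2-\gamma$ at $s=2-\gamma$. ∎

Set $\delta=\frac14(\gamma/120)^7$, and call a task *large* if $u_i>\delta M$.

**Lemma 10.** *A large task is schedulable with speed $2-\delta$ and bandwidth $(2-\delta)u_i$.*

*Proof.* By feasibility, one dag-job has a plan that completes by $p_i$ with load $g\le M$. Averaging its rates between consecutive subtask completions makes them piecewise constant. Since $u_i\le M$,

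$$\max\{1,\ g/u_i\}\le1+g/u_i-g/M .$$

Apply Lemma 1 with $s=2-\delta$ and $\rho=su_i$. The replay ends by

$$\frac1s\int_0^{p_i}\Big(1+\frac g{u_i}-\frac gM\Big)=\frac{(2-u_i/M)\,p_i}{s}\le p_i.\qquad∎$$

The plan in this proof can be found in exponential time, by enumerating the completion orders and solving a linear program for each.

**Theorem 4.** *Let $c=\delta/12$. Every implicit-deadline sporadic DAG task system that is feasible on $M$ unit-speed processors is schedulable, by a deterministic online scheduler, on $M$ processors of speed $2-c$. Preprocessing takes polynomial time if the large tasks have total utilization below $M/4$, and exponential time otherwise.*

*Proof.* Partition $\tau$ into the large tasks, the other bursty tasks, and the rest. We claim that any of these classes whose utilization $U'$ is at least $M/4$ is schedulable with speed $2-\delta$ and bandwidth $(2-\delta)U'$.

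*Large tasks.* Apply Lemma 10 to each task.

*Other bursty tasks.* Multiply all execution times by $2/3$. The scaled class has $\sigma_i\le2/3$ and utilization $2U'/3$. By Lemma 8, its period concentration is at most

$$4\beta M\le16\beta U'<10^{-5}3^{-5}U' .$$

Theorem 2 applies with $\varepsilon=1/3$ and $m=U'$. Undoing the scaling gives speed $3/2$ and bandwidth $3U'/2$.

*The rest.* Divide all execution times by $2-\gamma$. By Lemma 9, each scaled task has effective utilization at most its original $u_i$. Its utilization is at most $\delta M\le(\gamma/120)^7U'$. Theorem 3 applies with $\varepsilon=\gamma/4$ and $m=U'$. Undoing the scaling gives speed $s'$ and bandwidth $s'U'$, where

$$s'=(1+\gamma/4)(2-\gamma)\le2-\gamma/2\le2-\delta .$$

This proves the claim.

At speed $2-c$, Lemma 1 serves any task with bandwidth $(2-c)u_i/(1-c)\le(2+2c)u_i$. If some class has $U'\ge M/4$, schedule it by the claim and schedule all other tasks by Lemma 1. Since $U_{sum}\le M$, the total bandwidth is at most

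$$(2-\delta)U'+(2+2c)(M-U')\ \le\ (2+2c)M-\delta M/4\ =\ (2-c)M .$$

If there is no such class, then $U_{sum}<3M/4$. Lemma 1 alone then needs bandwidth at most $\frac34(2+2c)M\le(2-c)M$.

Only Lemma 10 requires more than polynomial time, and it is used only when the large class has utilization at least $M/4$. ∎

## 6 Conclusion

Part of the capacity loss for DAG tasks comes from synchronization between dag-jobs, and an online scheduler that knows the graphs can recover it. For implicit deadlines, this gives a speedup bound strictly below 2. It also gives an asymptotically optimal additive test when all tasks are small, and almost full utilization when periods are widely spread.

The constants in our proofs are far from practical, and we make no empirical claims. Two questions remain open: the optimal speedup factor for implicit deadlines, and whether 2 can also be beaten for constrained deadlines.

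## References

[1] Z. Dong and C. Liu. New analysis techniques for supporting hard real-time sporadic DAG task systems on multiprocessors. arXiv:1808.00017, 2018.

[2] S. Baruah, N. Cohen, C. G. Plaxton, and D. Varvel. Proportionate progress: a notion of fairness in resource allocation. *Algorithmica*, 1996.

[3] C. Phillips, C. Stein, E. Torng, and J. Wein. Optimal time-critical scheduling via resource augmentation. *Algorithmica*, 2002.

[4] V. Bonifaci, A. Marchetti-Spaccamela, S. Stiller, and A. Wiese. Feasibility analysis in the sporadic DAG task model. ECRTS, 2013.

[5] J. Li, K. Agrawal, C. Lu, and C. Gill. Analysis of global EDF for parallel tasks. ECRTS, 2013.

[6] T.-W. Lam and K.-K. To. Trade-offs between speed and processor in hard-deadline scheduling. SODA, 1999.

[7] S. Anand, N. Garg, and N. Megow. Meeting deadlines: how much speed suffices? ICALP, 2011.

[8] J. Li, J.-J. Chen, K. Agrawal, C. Lu, C. Gill, and A. Saifullah. Analysis of federated and global scheduling for parallel real-time tasks. ECRTS, 2014.

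[9] X. Jiang, N. Guan, X. Long, and W. Yi. Semi-federated scheduling of parallel real-time tasks on multiprocessors. RTSS, 2017.

[10] Q. He, N. Guan, M. Lv, X. Jiang, and W. Chang. Bounding the response time of DAG tasks using long paths. RTSS, 2022.

[11] N. Ueter, M. Günzel, G. von der Brüggen, and J.-J. Chen. Parallel path progression DAG scheduling. arXiv:2208.11830, 2022.

[12] A. Bazzi and A. Norouzi-Fard. Towards tight lower bounds for scheduling problems. ESA, 2015.

[13] F. T. Leighton, B. Maggs, and S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 1994.

[14] D. Shmoys, C. Stein, and J. Wein. Improved approximation algorithms for shop scheduling problems. *SIAM J. Comput.*, 1994.

[15] J. Spencer. Balancing games. *J. Combin. Theory Ser. B*, 1977.

[16] R. Möhring, A. Schulz, F. Stork, and M. Uetz. Solving project scheduling problems by minimum cut computations. *Management Science*, 2003.

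[17] P. Paulin and J. Knight. Force-directed scheduling for the behavioral synthesis of ASICs. *IEEE Trans. CAD*, 1989.

[18] F. Kelly. Notes on effective bandwidths. In *Stochastic Networks: Theory and Applications*, 1996.

[19] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 1959.

[20] R. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 1966.

## Appendix

**Proof of Lemma 7.** Drop the task index. Divide $(0,p]$ into $N^2$ slots of length $h=p/N^2$, and put $h'=(1+1/N)h$. Replace every subtask by a chain of $N^3$ equal *pieces*. Each piece $q$ has length $e_q\le h/N$.

Write $q\prec q'$ for the transitive precedence order on pieces. Call such a pair *distant* if some chain from $q$ to $q'$, including both, has length greater than $h'$. An assignment $k(\cdot)$ of pieces to slots is *valid* if $k(q)\le k(q')$ whenever $q\prec q'$, with strict inequality for distant pairs.

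Let $\lambda$ be the least value for which the following linear program is feasible. The variable $z_{q,k}$ stands for the probability that $q$ is assigned to one of the first $k$ slots.

$$\begin{aligned}
&0=z_{q,0}\le z_{q,1}\le\dots\le z_{q,N^2}=1&&\text{for all }q,\\
&z_{q',k}\le z_{q,k}&&\text{for }q\prec q'\text{ and all }k,\\
&z_{q',k}\le z_{q,k-1}&&\text{for distant }q\prec q'\text{ and }k\ge1,\\
&\textstyle\sum_qe_q(z_{q,k}-z_{q,k-1})\le\lambda h&&\text{for }k\ge1.
\end{aligned}$$

*We first show that $\lambda\le\mu$.* Take a random plan that completes by $p$ and has mean load at most $\mu'$. Independently draw $\omega$ uniformly from $(0,1)$. Let $t_q$ be the first time at which an $\omega$ fraction of $q$ has been executed, and assign $q$ to the slot containing $t_q$.

If $q\prec q'$, then $t_q\le t_{q'}$. For a distant pair,

$$t_{q'}-t_q>h'-\omega e_q-(1-\omega)e_{q'}\ge h .$$

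So the assignment is valid. Because $\omega$ is uniform, the expected work assigned to a slot equals the expected work executed in it, which is at most $\mu'h$. The probabilities $z_{q,k}=\Pr[k(q)\le k]$ therefore satisfy the program with $\mu'$ in place of $\lambda$. Taking the infimum gives $\lambda\le\mu$.

*We now construct the plans.* Take an optimal solution, draw $\theta$ uniformly from $(0,1]$, and set

$$k(q)=\min\{k: z_{q,k}\ge\theta\}.$$

The constraints make every resulting assignment valid. There are polynomially many distinct assignments, and each slot receives expected work at most $\lambda h$.

Given an assignment, execute the pieces of slot $k$ eagerly during $[(k-1)h',kh']$. They fit, because no two of them form a distant pair. Then apply Lemma 1 with $s=1$ and $\rho=N^2u$. This gives property 2 and postpones any work by at most $C/\rho=h$. After the random delay, the plan ends by

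$$N^2h'+h+p/N\le(1+3/N)p,$$

which is property 1.

Before the random delay, the work of slot $k$ is executed within $[(k-1)h',(k+1)h']$. An interval of length $p/N=Nh$ overlaps at most $N+2$ of these ranges in positive measure. It therefore contains expected work at most $(N+2)\lambda h$. The mean load after the delay is this expected work divided by $Nh$, which gives property 3. ∎
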